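# Binary Search in Graphs with Permanent Noise via Walks with Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for a target in a graph whose vertices point along shortest paths to it. Each vertex is faulty with probability $q$, and then points to a random neighbor. The noise is permanent, so repeating a query does not help. Boczkowski, Feige, Korman, and Rodeh analyzed trees, leaving open both general graphs and a gap between $\log n$ and $\log^2 n$ queries. The usual weighted-median search fails here because it becomes entrapped at a faulty vertex. We free it by making a multi-hop jump, without updates, between consecutive weight updates. On every $n$-vertex graph of maximum degree $\Delta$, the expected number of queries is $O(\sqrt\Delta\log n)$ for $q\le c\Delta^{-1-\epsilon}$, and $\sqrt\Delta\cdot o(\log^2 n)$ for $q\le c\Delta^{-1/2-\epsilon}$. The first bound is optimal for bounded degree, and the exponent $1/2$ in the second is best possible. Both improve the known dependence on $n$ even for trees. We also show that, for $q\le c/(\sqrt\Delta\log\Delta)$, an agent in any unknown graph reaches a target at distance $d$ in $O(d\sqrt\Delta)$ expected moves.

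**Index Terms.** Binary search in graphs, permanent noise, multiplicative weights, entrapment

## I. INTRODUCTION

Binary search extends from sorted lists to arbitrary graphs. A query at a vertex returns the first edge of a shortest path to a hidden target, and $O(\log n)$ queries suffice [2]. When these directions are stored in a network, some may be corrupted, and a corrupted entry gives the same wrong answer every time it is read.

Three ways of handling wrong answers have been studied:

1. **Repetition.** Queries are repeated and earlier decisions are rechecked [6]. This needs fresh noise at each query.
2. **Weighted medians.** The algorithm queries a weighted median and discounts the candidates that disagree with the answer [2], [7], [8]. This works on every graph, but also needs fresh noise.
3. **Local verification.** The algorithm explores around a separator to determine the correct direction there [3], [5]. This tolerates permanent noise, but relies on the graph being a tree.

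In this paper, we handle permanent noise on every graph. Our starting point is an idea of Liu, Dwyer, and El Rouayheb [1] from decentralized learning. They observe that a weighted random walk becomes *entrapped* at a heavy node and keeps updating with the same data. They free it with multi-hop jumps of random length, during which no update is made. Weighted-median search fails in the same way, and we show that a suitably designed jump repairs it.

### A. Previous Work

**Permanently noisy advice.** The model is due to Boczkowski, Korman, and Rodeh [3], who raised the problem of general graphs. With Feige [4], [5], they showed that trees have a threshold at $q\approx1/\sqrt\Delta$. Below it, $O(d\sqrt\Delta)$ moves and $O(\sqrt\Delta\log\Delta\log^2n)$ queries suffice in expectation. Above it, polynomially many queries are needed. For bounded degree, their query bounds leave a gap of order $\log n$, which they reduce to $\log\log n$ on regular trees. They also give high-probability bounds on trees for $q<\Delta^{-\theta}$.

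Approximate binary search on a path with persistent errors appears in [9]. Hanusse et al. [10] alternate random walking with following the advice, against a bounded number of liars.

**Best-first search.** Our walk is a best-first search, as are the tree algorithm of [4] and the stack algorithm of sequential decoding [11]. The moment exponent $\alpha/(1+\alpha)$ below is familiar from that theory [12]. Our cut stages are modeled on regeneration times [13]. From [1] we use the idea described above, but none of its theorems.

### B. Contributions

- **Logarithmic search.** For $q\le c\Delta^{-1-\epsilon}$, we find the target with $O(\sqrt\Delta\log n)$ expected queries on every graph. For bounded degree and small constant noise, this closes the gap in [5].
- **The threshold on general graphs.** Polylogarithmic expected cost holds for $q\le c\Delta^{-1/2-\epsilon}$. General graphs therefore have the same threshold exponent as trees.
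- **Walking in unknown graphs.** For each $\alpha\in(0,1]$, we determine up to a factor $O(\log\Delta)$ the noise level at which the $\alpha$-th moment of the number of moves changes from linear to exponential in $d$.

### C. Organization

Section II gives the model, and Section III describes entrapment. Section IV states the algorithms and results. Section V contains the proofs.

## II. PROBLEM SETTING

### A. Graph and Advice

Let $G$ be a connected simple undirected graph with $n\ge2$ vertices and degrees at most $\Delta$, where $\Delta\ge2$ is known. Let $\tau$ be the target, and call $h(v)=\operatorname{dist}(v,\tau)$ the *level* of $v$. Each $v\ne\tau$ has a correct pointer $a^*(v)$, which is a neighbor at level $h(v)-1$, and stores a pointer $a(v)$.

### B. Queries and Moves

In the *query model*, $G$ is known. Querying, or *reading*, $v$ returns $a(v)$ or reveals that $v=\tau$. We write $Q$ for the number of queries until $\tau$ is read.

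In the *walking model*, $G$ is unknown. An agent starts at distance $d$ from $\tau$ and reads the vertices it visits. It recognizes visited vertices and can retrace edges. We write $T$ for the number of moves until it reaches $\tau$.

### C. Assumptions

*Assumption 1.* The graph, target, starting vertex, and correct pointers are arbitrary, and are fixed before the faults are drawn.

*Assumption 2.* Independently, each $v\neq\tau$ is *faulty* with probability at most $q$, where $q>0$, and *sound* otherwise. A sound vertex has $a(v)=a^*(v)$. At a faulty vertex, $a(v)$ is an independent uniform neighbor.

Throughout, $\log$ has base 2 and $L=\lceil\log\Delta\rceil$.

## III. THE ENTRAPMENT PROBLEM

Join the roots $v,v'$ of two equal complete ternary trees, and place the target below $v$. Suppose that $v$ is faulty and points to $v'$, which correctly points back. Consider the search that reads a weighted median and halves the weights that disagree with its pointer. Reading $v$ halves one tree, and reading $v'$ halves the other. The median never leaves $\{v,v'\}$, so the same two answers are reused forever.

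To escape, we walk away from the median before updating. This raises three difficulties.

First, the walk can itself be entrapped, and passing several consecutive faults can have exponential cost. Second, in a general graph the walk need not reveal the correct edge at the median. Third, medians are chosen adaptively, so a new walk may start next to faults exposed earlier.

We address these with weighted jumps, a test based only on distances, and a rule by which younger walkers defer to older ones.

## IV. MAIN RESULTS

### A. Overcoming Entrapment

A *port* at $v$ is an edge directed out of $v$. The walker gives each visited vertex an integer *score* $\sigma(v)$ and a *penalty*, initially
$$\operatorname{pen}(v)=\lceil\log(128L\deg v)\rceil\le10L .$$
A port $e$ at a vertex $v$ that has been read has *priority* $p(e)=\sigma(v)-\operatorname{pen}(v)$. The visited vertices form a tree, in which the parent of a vertex is the vertex from which it was first entered.

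**Algorithm 1: Walk with Jumps.** The parameter is an integer $A\in[1,L]$. Start with a run from the initial vertex with score $0$, and repeat the following steps.

1. **Run.** Read the current vertex and follow its pointer, giving each new vertex a score one larger than the last. On stepping onto a visited vertex, step back and end the run.
2. **Detect a trap.** If the last two vertices of the run point to each other, they form a *trap*. Replace each of their penalties by its minimum with $A$.
3. **Jump.** Climb the tree until the subtree below contains a port of maximum priority among all untried ports. Descend to such a port $e$, mark it tried, and cross it. If the endpoint is new, start a run there with score $p(e)$. Otherwise, step back and jump again.

The query algorithm keeps several suspended copies of Algorithm 1, each with its own visited set. A walker *retires* as soon as it stands on a vertex that was queried before that walker was created. Its *heir* is the walker that first queried this vertex. The heir is always older.

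**Algorithm 2: Median Search with Jumps.** Set $w(x)=1$ for every vertex $x$. Repeat the following round until $\tau$ is read.

1. Choose $v$ minimizing $\sum_xw(x)\operatorname{dist}(v,x)$. Create a walker at $v$ and make it active.
2. While the active walker is retired, pass control to its heir. Advance the active walker until it retires or arrives at a vertex $u$ whose score exceeds all its earlier scores. If it retires, repeat this step. The initial score $0$ does not count as such an arrival.
3. Halve $w(x)$ for every $x$ that fails the test
$$u\ne v\quad\text{and}\quad \operatorname{dist}(u,x)\le\operatorname{dist}(v,x)-\tfrac12\operatorname{dist}(u,v).\tag{1}$$

Step 2 is the multi-hop jump from $v$ to $u$. Its length is random, and the weights do not change while it lasts.

**Theorem 1 (Query complexity).** *Under Assumptions 1–2, the following hold on every graph, with constants $c,C>0$ depending only on $\theta$ and $s$.*

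*(a) Let $\theta>1/2$, $s\ge1$, and $s\theta>1$. If $q\le c\Delta^{-\theta}$, then Algorithm 2 with $A=\lceil L/2\rceil$ satisfies*
$$\mathbb E[Q]\le C\sqrt\Delta\,(\log n)^s .$$

*(b) Let $0<\theta\le1/2$ and $0<\delta<1$. If $q\le c\Delta^{-\theta}$, then Algorithm 2 with $A=\lceil L/(1+\theta)\rceil$ satisfies $Q\le C\Delta L\,(\delta^{-1}\log n)^{3/\theta}$ with probability at least $1-\delta$.*

In part (a), one can always take $s<2$, and one can take $s=1$ when $\theta>1$. A path needs $\Omega(\log n)$ expected queries even without noise [2], which gives the following.

**Corollary 1.** *For every fixed $\Delta$ there is $q_0>0$ such that, for $q\le q_0$, the worst-case expected query complexity on graphs of maximum degree at most $\Delta$ is $\Theta(\log n)$.*

### B. Revisiting the Walking Problem

**Theorem 2 (Move complexity).** *Let $0<\alpha\le1$. There are $c,C>0$ depending only on $\alpha$ such that, under Assumptions 1–2, if $q\le c\,\Delta^{-\alpha/(1+\alpha)}/L$, then Algorithm 1 with $A=\lceil L/(1+\alpha)\rceil$ satisfies*
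$$\mathbb E[T^\alpha]\le C\,d\,L^\alpha(1+q\Delta^\alpha).$$
*In particular, $\mathbb E[T]=O(d\sqrt\Delta)$ when $q\le c/(\sqrt\Delta\,L)$.*

The next statement is a moment version of the lower bound in [3], [4]. It shows that the exponent $1/2$ in Theorem 1(a) and the exponent $\alpha/(1+\alpha)$ in Theorem 2 cannot be lowered.

**Proposition 1.** *Let $\Delta\ge3$ and $0<\alpha\le1$. On the complete $(\Delta-1)$-ary tree of depth $d$, with fault probability exactly $q$, every algorithm has a target leaf for which*
$$\mathbb E[Q^\alpha]\ge\tfrac12\big(q^{1+\alpha}(\Delta-1)^\alpha\big)^d .$$

### C. Further Discussion

*Remark 1.* Two gaps remain. For $1/2<\theta\le1$, we do not know whether $s=1$ is achievable. We also do not know whether the factor $L$ in the hypothesis of Theorem 2 is necessary. On trees, the algorithms of [4], [5] work closer to the threshold than ours do.

## V. PROOFS

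The main difficulty is that routes in a general graph merge, so different branches of the search are dependent. We use only one fact about the noise. A vertex read for the first time is faulty with probability at most $q$, given the faults and pointers of all vertices read earlier. The constants $c,C$ may change from line to line, and depend only on the fixed exponents.

### A. Intermediate Lemmas

Consider one copy of Algorithm 1, started at level $d$. Put
$$\eta=1/L,\qquad\gamma=\eta/128,\qquad\Lambda=2^{1+\eta/2}<3,\qquad\zeta=2^{-\eta/2}\le1-\eta/4,\qquad B=2^{L-A}.$$
The quantity $\deg(v)2^{-\operatorname{pen}(v)}$ is initially at most $\gamma$, and is always at most $B$. Every trap contains a faulty vertex.

Fix $\alpha\in(0,3]$ and let $\beta=\max(1,\alpha)$. In this subsection we assume, for a sufficiently small $c$, that
$$qL^\beta(B^\beta+2^{\alpha A})\le c,\qquad qL^{\alpha+1}\Delta^{\beta-1}\le c,\qquad q^2L^{\alpha+1}\Delta^\alpha\le c.\tag{2}$$

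**Stages.** Let $z_i$ be the first vertex reached at level $d-i+1$, and let $\sigma_i=\sigma(z_i)$. *Stage $i$* lasts from the arrival at $z_i$ to the arrival at $z_{i+1}$. Let $\mathcal F_i$ be the history, including faults, before $z_i$ is read. Call the stage sound or faulty according to $z_i$.

The *opening* of the stage is the remainder of the current run, stopped on arrival at $z_{i+1}$. If the opening reaches $z_{i+1}$, set $\kappa_i=0$. Otherwise, let $\kappa_i$ be the final penalty of $z_i$. Put $b_i=\sigma_i-\kappa_i$. We use two facts.

- **(F1)** During a run, the current score is at least the priority of every untried port.
- **(F2)** Every jump in stage $i$ has priority at least $b_i$, because the port $(z_i,a^*(z_i))$ is available until the stage ends. Hence $z_{i+1}$ and all vertices read in the stage have score at least $b_i$.

Let $P_1=0$. Let $P_{i+1}-P_i$ equal $1$ for a sound stage and $-10L$ for a faulty one. Then $\sigma_{i+1}-\sigma_i\ge P_{i+1}-P_i$. Only faulty stages contain jumps, so
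$$\text{every jump in a stage }k\ge i\text{ has priority at least }\sigma_i+P_{k+1}-P_i.\tag{3}$$

The *work* $W_i$ of the stage is its number of jumps plus $\sum_v(1+\sigma(v)-b_i)$, summed over the vertices read in it.

**Potentials.** Within stage $i$, write $r(v)=h(v)-h(z_i)$, and write $r(e)=r(v)$ for a port $e$ at $v$. At the start of the stage, let $K_i$ be the number of faulty vertices already read at level $h(z_i)+1$, and set
$$\Psi_i=\sum_{e\text{ untried}}2^{(1+\eta)(p(e)-\sigma_i)}\Lambda^{r(e)},\qquad X_i=2^{K_i}(1+\Psi_i)^\alpha .$$
Thus $X_1=1$. After the opening, we use
$$g(x)=\min\{2^x,2^{(1+\eta)x}\},\qquad F(e)=g(p(e)-b_i)\Lambda^{r(e)},\qquad Y(v)=2^{\sigma(v)-b_i}\Lambda^{r(v)}.$$
Let $M$ be the sum of the following terms:

- $1+\sum_{e\text{ untried}}F(e)$;
- $\gamma$ times the work done so far in the stage;
- $Y(v)/8$, if the walker stands on an unread vertex $v$ with $r(v)\ge0$;
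- a reserve of $7BY(v)$ for each faulty $v$ read in the current run after the opening, removed when that run ends.

Let $M_0$ and $M_1$ be the values of $M$ at the end of the opening and at the end of the stage. By (F1) and (F2), every untried port at the end of the stage satisfies
$$2^{(1+\eta)(p(e)-\sigma_{i+1})}=g(p(e)-\sigma_{i+1})\le g(p(e)-b_i).$$
Consequently,
$$1+\Psi_{i+1}\le3M_1,\qquad W_i\le128LM_1.\tag{4}$$

**Lemma 1.** *Let $K'$ count the faulty vertices with $r=0$ read in the stage after the opening. Given the history at the end of the opening, $\mathbb E[2^{K'}M_1^\alpha]\le2M_0^\alpha$.*

*Proof.* A jump along $e$ removes the term $F(e)\ge1$ and adds at most $3F(e)/8+\gamma$. It therefore decreases $M$.

Detecting a trap $\{v,v'\}$ adds at most $B(Y(v)+Y(v'))$. These two $Y$-values are within a factor $2\Lambda<6$ of each other, and one of the vertices is faulty. The reserve therefore covers the increase.

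Now consider reading $v$, and write $Y=Y(v)$. Its ports add at most $\gamma Y$. So does its work, since $1+\sigma(v)-b_i\le Y$. If $v$ is sound, the next vertex has value $\zeta Y$, so $M$ changes by at most
$$\big(2\gamma-(1-\zeta)/8\big)Y\le-\eta Y/64 .$$
If $v$ is faulty, $M$ increases by at most $(2\gamma+7B+5/8)Y\le8BY$.

Put $y=Y/M\le8$. By convexity, $(1+8By)^\beta\le1+\frac y8(65B)^\beta$. By (2), the expected factor by which $M^\beta$ changes is at most
$$1-(1-q)\frac{\eta y}{64}+q\frac y8(65B)^\beta\le1 .$$

Track $2^{K'}M^\beta$, and halve it when a sound vertex with $r=0$ is read. Such a read ends the stage, so this happens at most once. At a read with $r=0$, the expected factor is at most $\frac12+2q(65B)^\beta\le1$. The tracked quantity is thus a supermartingale with boundedly many steps, and $\mathbb E[2^{K'}M_1^\beta]\le2M_0^\beta$.

This proves the lemma for $\alpha\ge1$. For $\alpha<1$, note that $\Pr(K'\ge k)\le q^k$, so $\mathbb E[2^{K'}]\le2$. Hölder's inequality gives
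$$\mathbb E[2^{K'}M_1^\alpha]\le\mathbb E[2^{K'}]^{1-\alpha}\,\mathbb E[2^{K'}M_1]^\alpha\le 2M_0^\alpha.\qquad∎$$

**Lemma 2.** *With $\Gamma=1+q\Delta^\alpha$ and $c_1=\min(\alpha,1)/8$,*
$$\mathbb E[X_{i+1}\mid\mathcal F_i]\le(1-c_1\eta)X_i+C\Gamma,\qquad\mathbb E[W_i^\alpha\mid\mathcal F_i]\le CL^\alpha(\eta X_i+\Gamma).$$
*Consequently, $\mathbb E[X_i]\le CL\Gamma$ and $\mathbb E[W_i^\alpha]\le CL^\alpha\Gamma$.*

*Proof.* In a sound stage, $W_i=1$, $K_{i+1}=0$, and $\Psi_{i+1}\le\zeta(\Psi_i+\gamma)$. Hence $1+\Psi_{i+1}\le\zeta(1+\Psi_i)+2(1-\zeta)$. Subadditivity for $\alpha\le1$, or convexity for $\alpha>1$, gives
$$X_{i+1}\le(1-2c_1\eta)X_i+8.\tag{5}$$

Now let the stage be faulty. Suppose the opening reads $\nu$ vertices, of which $N\ge1$ are faulty. Sound steps descend one level, and faulty steps rise at most one, so $\nu\le2N+1$. Therefore, for $k\ge1$,
$$\Pr(N=k\mid\mathcal F_i)\le\binom{2k+1}{k}q^k\le(4q)^k .$$

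Let $\chi$ indicate that the opening closes a trap. The vertex $k$ steps after $z_i$ has score $\sigma_i+k$ and $r\le k$. Its ports contribute at most $2^{(1+\eta)\kappa_i}12^k\gamma$ to $M_0$, with $\gamma$ replaced by $B$ if it lies in the trap. If the predecessor of $z_i$ lies in the trap, its ports contribute at most $2^{(1+\eta)\kappa_i}B$. The other old ports contribute at most $2^{(1+\eta)\kappa_i}\Psi_i$.

The work in the opening is at most $\nu(\nu+\kappa_i)$, and $\eta\kappa_i\le10$. Hence
$$M_0\le C\,144^N2^{\kappa_i}(1+\Psi_i+B\chi).$$
There are three cases.

*Case 1: $N=1$, and either the opening reaches $z_{i+1}$ or $z_i$ lies in a trap.* This has probability at most $q$. Here $\kappa_i\le A$, so $2^{\kappa_i}B\le2\Delta$.

*Case 2: $N=1$, and Case 1 fails.* If $\nu=3$, the opening reaches $z_{i+1}$. If $\nu=2$ and it does not, then its last pointer leads to a visited vertex with $r=0$. That vertex can only be $z_i$, which closes a trap. Thus $\nu=1$, $\chi=0$, and $z_i$ points to a visited vertex $v$ with $r(v)=1$.

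If $v$ were sound, its pointer would have led to the first arrival at level $h(z_i)$, and $\{v,z_i\}$ would be a trap. So $v$ is one of the $K_i$ faulty vertices. This case has probability at most $qK_i/\deg z_i$, and $2^{\kappa_i}\le256L\deg z_i$.

*Case 3: $N=k\ge2$.* This has probability at most $(4q)^k$, and $2^{\kappa_i}\le256L\Delta$.

Summing the cases and applying (2),
$$\begin{aligned}
\mathbb E[\mathbf 1_{\text{faulty}}2^NM_0^\alpha\mid\mathcal F_i]
&\le C(1+\Psi_i)^\alpha\big[q2^{\alpha A}+qK_iL^\alpha\Delta^{\beta-1}+q^2(L\Delta)^\alpha\big]\\
&\quad+C\big[q\Delta^\alpha+q^2(L\Delta B)^\alpha\big]\\
&\le Cc\,\eta X_i+Cq\Delta^\alpha ,
\end{aligned}$$
where $C$ does not depend on $c$. Since $K_{i+1}\le N+K'$, the two conditional bounds follow from (4), (5), and Lemma 1 when $c$ is small. Iterating the first bound gives the remaining claims. ∎

**Lemma 3.** *Let $\alpha>1$ and $\mu>\max(1/2,1/\alpha)$. There is a random variable $\Theta\ge0$ with $\mathbb E[\Theta^\alpha]\le1$ such that, for all $t\le d$,*
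$$\sum_{i\le t}W_i\le CL^3\Gamma^{1/\alpha}\,(t+\Theta t^\mu).$$

*Proof.* Put $x_i=X_i^{1/\alpha}$. Lemma 2 and Jensen's inequality give
$$\mathbb E[x_{i+1}\mid\mathcal F_i]\le(1-c_1\eta/\alpha)x_i+C\Gamma^{1/\alpha},\qquad\mathbb E[W_i\mid\mathcal F_i]\le CL(x_i+\Gamma^{1/\alpha}).$$
For a large constant $C'$, the variables $V_i=W_i+C'L^2(x_{i+1}-x_i)$ therefore satisfy $\mathbb E[V_i\mid\mathcal F_i]\le CL^2\Gamma^{1/\alpha}$ and $\|V_i\|_\alpha\le CL^3\Gamma^{1/\alpha}$. Telescoping gives
$$\sum_{i\le t}W_i\le CL^2\Gamma^{1/\alpha}t+U_t,\qquad U_t=\sum_{i\le t}\big(V_i-\mathbb E[V_i\mid\mathcal F_i]\big).$$

Burkholder's inequality [14] bounds the $\alpha$-norm of the maximum of a martingale by a constant times the $\alpha$-norm of its square function. Thus
$$\big\|\max_{k\le t}|U_k|\big\|_\alpha\le CL^3\Gamma^{1/\alpha}t^{\max(1/2,1/\alpha)}.$$
Summing over dyadic $t$ gives $\|\sup_t|U_t|/t^\mu\|_\alpha\le CL^3\Gamma^{1/\alpha}$. ∎

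We next show that the walker's detours are local. Fix $t\le d$. Call a stage $i\le t$ a *cut* if $P_k>P_i$ for all $i<k\le t+1$. Partition stages $1,\dots,t$ into intervals, called *pieces*, by starting one at stage 1 and one at every cut. A piece is *clean* if it is a single sound stage, and *dirty* otherwise.

**Lemma 4.** *Suppose also that $q\le c\Delta^{-\theta}$. Put $\lambda=\min(1/6,\theta/1500)$ and $\varepsilon=\lambda/164$. There is a random variable $Z\ge1$ with $\mathbb E[Z]\le1+Cq^{1/8}$ such that, for every $t$, the dirty pieces $I$ have integer sizes $\rho_I$ with the following properties.*

1. *If $I$ has $f_I$ faulty stages, then $\rho_I\ge60Lf_I$.*
2. *If $I$ starts at stage $i$, every new vertex reached during $I$ is a descendant of $z_i$, at most $\rho_I$ generations below it.*
3. *$\lambda\sum_I\rho_I\le\ln Z+\varepsilon t$.*

*Proof.* Let $I=[i,i')$ be a piece. The index $i'$ is the last minimizer of $P$ on $(i,t+1]$, so $P_{i'}\le P_i+1$. This gives $|I|\le11Lf_I+1$. A dirty piece thus has $f_I\ge1$ and $|I|\le12Lf_I$.

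If $i$ is a cut, every jump in $I$ has priority above $\sigma_i$ by (3). Ports at earlier vertices have priority at most $\sigma_i$ by (F1), and this stays true if the predecessor of $z_i$ joins a trap. So all new vertices in $I$ descend from $z_i$. This is also true when $i=1$.

Now take any fixed interval $I$ of stages, starting at $i$. For a vertex $v$ read during $I$ and lying $\ell\ge0$ generations below $z_i$, set
$$\phi(v)=2^{\sigma(v)-\sigma_i}\,4^{h(v)-h(z_i)}\,(3/2)^\ell .$$
Let $S_I\ge1$ be the sum of these values.

The child reached by the pointer of $v$ has value $\frac34\phi(v)$ if $v$ is sound, and at most $12\phi(v)$ otherwise. The children reached by jumps have total value at most $6\gamma\phi(v)$, or at most $6B\phi(v)$ if $v$ lies in a trap. The values counted in a trap total at most 13 times the value of a counted faulty member. Here we use that a trap containing the predecessor of $z_i$ forces $z_i$ to be faulty. Hence
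$$S_I\le1+\sum_v\phi(v)\big(\tfrac34+6\gamma+90B\,\mathbf 1_{v\text{ faulty}}\big).$$
Since $\phi(v)$ is determined before $v$ is read, $\mathbb E[S_I\mid\mathcal F_i]\le1+0.9\,\mathbb E[S_I\mid\mathcal F_i]$. Thus $\mathbb E[S_I\mid\mathcal F_i]\le10$.

A vertex read in a dirty piece has $\sigma(v)\ge\sigma_i-10Lf_I$ and $h(v)\ge h(z_i)-12Lf_I$. It therefore has $(3/2)^\ell\le2^{34Lf_I}S_I$. The choice
$$\rho_I=60Lf_I+\lceil3\ln S_I\rceil$$
is at least $\ell+1$, which proves properties 1 and 2.

For property 3, put $\Xi_I=q^{1/8}S_I^{1/2}q^{-f_I/4}$ for every interval $I$. When $\sqrt q\le\varepsilon$, the Cauchy–Schwarz inequality gives
$$\mathbb E[\Xi_I\mid\mathcal F_i]\le q^{1/8}\sqrt{10}\,(1+\sqrt q)^{|I|/2}\le4q^{1/8}e^{\varepsilon|I|/2}.$$
Define
$$Z=\sum_{\mathcal I}e^{-\varepsilon\max\mathcal I}\prod_{I\in\mathcal I}\Xi_I .$$
The sum is over all families of disjoint intervals of stages, $\max\mathcal I$ is the last stage covered, and the empty family contributes 1.

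Each $\Xi_I$ is determined by the end of $I$. Conditioning on the intervals in order, and summing over their lengths and the gaps before them, gives
$$\mathbb E[Z]\le\sum_{k\ge0}(16q^{1/8}\varepsilon^{-2})^k\le1+Cq^{1/8}.$$
For a dirty piece, $\ln\Xi_I\ge\frac12\ln S_I+\theta Lf_I/24\ge\lambda\rho_I$. Keeping only the family of dirty pieces in $Z$ proves property 3. ∎

### B. Proof of Theorem 2

Here $\beta=1$ and $B,2^{\alpha A}\le4\Delta^{\alpha/(1+\alpha)}$. Together with $L\le2\sqrt\Delta$, the hypothesis on $q$ gives (2). It remains to count the moves along the tree.

Fix a vertex $v$ read in stage $i$. The walker climbs out of the subtree of $v$ only when its best untried port is strictly worse than the best one outside. At the first exit, the outside priorities are at most $\sigma(v)$. At each later exit, they are at most the priority of the jump for which the walker last entered. Priorities inside do not change while the walker is away. Hence successive re-entries serve jumps with strictly decreasing integer priorities, all below $\sigma(v)$.

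Put $D_i=\max_{k\ge i+1}(P_{i+1}-P_k)\ge0$. By (F2) and (3), all later jumps have priority at least $b_i-D_i$. So there are at most $\sigma(v)-b_i+D_i$ re-entries.

Each jump or pointer step costs at most two moves. The edge above $v$ is climbed at most once more than it is re-entered. Therefore
$$T\le\sum_{i\le d}(3+2D_i)W_i .$$

With $u=\alpha/100$, we have $e^{-u}+qe^{10uL}\le1$ for small $c$. Thus $e^{-uP_k}$ is a supermartingale, and $\Pr(D_i\ge x\mid\mathcal F_{i+1})\le e^{-ux}$. Since $W_i$ is $\mathcal F_{i+1}$-measurable, subadditivity and Lemma 2 give
$$\mathbb E[T^\alpha]\le C\sum_{i\le d}\mathbb E[W_i^\alpha]\le CdL^\alpha\Gamma.\qquad∎$$

### C. Proof of Theorem 1

We choose the exponents as follows.

- In part (a) with $\theta>1$, take $2<\alpha<\min(3,1+\theta)$ and $\mu=1-1/\alpha$.
- In part (a) with $\theta\le1$, take $1<\alpha<2\theta$ and $1/\alpha<\mu<1$ such that $1/\alpha+\mu\le s$.
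- In part (b), take $\alpha=\theta$.

In each case, (2) holds for small $c$.

**Step 1: Removing the adaptivity.** Condition on the history $\mathcal H_j$ at the start of round $j$. Replace the faults and pointers at the vertices already queried by independent copies. The resulting environment has the original law.

Run a virtual copy of Algorithm 1 from the $j$-th median in this environment. The real walker $j$ agrees with it until retirement. Let $Z_j$, $W_{j,i}$, and (in part (a)) $\Theta_j$ be the variables of this virtual walker. Lemmas 2–4 hold for them conditionally on $\mathcal H_j$. Since Lemmas 3 and 4 cover all $t$ simultaneously, it does not matter how the algorithm decides to advance each walker.

**Step 2: Counting wrong rounds.** Temporarily stop the algorithm after a fixed large number of rounds. Let $m$ be the number of rounds started, and let $t_j$ be the number of stages in which walker $j$ read a vertex. Put $J=\sum_jt_j$.

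Divide each walker's stages into pieces using $t=t_j$, and let $R$ be the total size of all dirty pieces. Call a completed round *wrong* if $\tau$ fails (1). We claim that at most $7R$ rounds are wrong.

The *successor* of a piece is the next piece of the same walker. For the last piece of a retired walker, it is the piece in which the heir read the vertex of retirement. There are no cycles, because heirs are older.

A completed round determines a route along successors, from the piece in which its median $v$ was first read to the piece in which the round reaches $u$. Each piece on the route is entered at a vertex read in it and left at a vertex reached during it. Crossing a clean piece moves one edge and descends one level. Crossing a dirty piece $I$ moves a distance of at most $2\rho_I$.

Suppose the route has $k$ clean pieces, and its dirty pieces have total size $\rho$. Then
$$h(v)-h(u)\ge k-2\rho,\qquad\operatorname{dist}(u,v)\le k+2\rho .$$
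So the round is not wrong if $k>6\rho$.

Let every dirty piece $I$ release $6\rho_I$ tokens. One at a time, each token follows successors and settles in the first clean piece that holds no token, if there is one. If a route ends in a clean piece without a token, all tokens released on the route settled earlier on it. In that case $k>6\rho$.

Thus every wrong round ends in a dirty piece, or in one of at most $6R$ occupied clean pieces. At most one round ends in a clean piece. At most $\rho_I$ rounds end in a dirty piece starting at stage $i$, because their final scores are distinct integers in $(\sigma_i,\sigma_i+\rho_I]$. This proves the claim.

**Step 3: Counting all rounds.** Since $v$ is a median,
$$\sum_xw(x)\big(\operatorname{dist}(u,x)-\operatorname{dist}(v,x)\big)\ge0 .$$
Each difference is at most $\operatorname{dist}(u,v)$, so at most $2/3$ of the weight passes (1). Every completed round therefore multiplies the total weight by at most $5/6$. It follows that $2^{-7R}\le n(5/6)^{m-1}$, and
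$$m\le1+6\ln n+27R .$$

The last record vertex $z_{t_j}$ read by walker $j$ has score at least $t_j-1-11Lf$, where $f$ counts the walker's faulty stages. Each positive score up to that one ended a round when it was first reached. Summing over the walkers gives $J\le2m+R$.

Put $H=m+J$ and $\xi_j=\ln Z_j$. We have shown that $H\le3+18\ln n+82R$. Lemma 4 gives $\lambda R\le\sum_{j\le m}\xi_j+\varepsilon J$. Since $\varepsilon=\lambda/164$,
$$H\le C_0\Big(\log n+\sum_{j\le m}\xi_j\Big).\tag{6}$$

Fix an integer $k\ge1$. Hölder's inequality gives
$$\Big(\sum_{j\le m}\xi_j\Big)^{k+1}\le k^k\,m\sum_{j\le m}j^{k-1}\xi_j^{k+1}.$$
Considering which of the two terms in (6) is larger, and using $m\le H$, we obtain
$$H^k\le C(\log n)^k+C\sum_{j\le m}j^{k-1}\xi_j^{k+1}.$$
The event $\{m\ge j\}$ belongs to $\mathcal H_j$, and
$$\mathbb E[\xi_j^{k+1}\mid\mathcal H_j]\le(k+1)!\,\mathbb E[Z_j-1\mid\mathcal H_j]\le Cq^{1/8}.$$
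Hence $\mathbb E[H^k]\le C(\log n)^k+Cq^{1/8}\mathbb E[H^k]$. For small $c$, depending on $k$, the last term can be absorbed. Removing the bound on the number of rounds by monotone convergence gives
$$\mathbb E[H^k]\le C(\log n)^k.\tag{7}$$

**Step 4: Counting queries.** We have $Q\le1+\sum_{j\le m}\sum_{i\le t_j}W_{j,i}$.

For part (a), $\theta/\alpha>1/2$ implies $L^3\Gamma^{1/\alpha}\le C\sqrt\Delta$. Put $\alpha'=\alpha/(\alpha-1)$, and note that $\mu\alpha'\ge1$. Lemma 3 and Hölder's inequality give
$$Q\le1+C\sqrt\Delta\Big(J+\Big(\sum_{j\le m}\Theta_j^\alpha\Big)^{1/\alpha}J^\mu\Big).$$
By Step 1, $\mathbb E[\sum_{j\le m}\Theta_j^\alpha]\le\mathbb E[m]$. Apply Hölder's inequality again, and use (7) with $k\ge\mu\alpha'$:
$$\mathbb E[Q]\le1+C\sqrt\Delta\Big(\mathbb E[J]+\mathbb E[m]^{1/\alpha}\,\mathbb E[J^{\mu\alpha'}]^{1/\alpha'}\Big)\le C\sqrt\Delta\,(\log n)^s .$$

For part (b), (7) with $k=1$ shows that $H\le H_0:=C\delta^{-1}\log n$ with probability at least $1-\delta/2$. On this event,
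$$(Q-1)^\theta\le\sum_{j\le\min(m,H_0)}\ \sum_{i\le H_0}W_{j,i}^\theta ,$$
where nonexistent stages have zero work. By Lemma 2, the right-hand side has expectation at most $CH_0^2(L\Delta)^\theta$. Markov's inequality completes the proof. ∎

### D. Proof of Proposition 1

Fix the faults, the faulty pointers, and the algorithm's random choices. Call a leaf *hidden* if all its $d$ proper ancestors are faulty, and let $N$ be the number of hidden leaves. Then $\mathbb E[N]=(q(\Delta-1))^d$.

Whichever hidden leaf is the target, every other sound vertex points to its parent. The algorithm therefore reads the hidden leaves in a fixed order until it finds the target. Summed over these targets, $Q^\alpha$ is at least $\sum_{k\le N}k^\alpha\ge N^{1+\alpha}/2$. Average over the $(\Delta-1)^d$ leaves and apply Jensen's inequality. ∎
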